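# Global Guarantees for Conic Nonnegative Matrix Factorization: Factor $K$ for Stationary Points, $K^2/4$ for Successive Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leplat, Nesterov, Gillis and Glineur compute nonnegative matrix factorizations with $K$ factors by minimizing the sum of the entries of $WH$ subject to $WH\ge V$. Their algorithm solves a sequence of second-order cone programs, and its analysis bounds a measure of stationarity. We ask how far from the global optimum such a method can end. The answer does not depend on the size or the entries of $V$. First, every stationary point is at least as good as the optimal rank-one solution. It is therefore within a factor $K$ of the optimum, and this factor is sharp. Second, the worst-case ratio of the algorithm itself is $(\frac14+o(1))K^2$. The lower bound holds for an open set of initial points and for matrices that have an exact factorization, so the algorithm can end far from every stationary value. Finally, adding arbitrarily weak linear constraints to the cone programs restores the factor $K$, at a rate $\mathcal O(1/i)$ in the objective value.

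## 1. Introduction

Given $V\in\mathbb R_+^{F\times N}$ and an integer $K$, nonnegative matrix factorization (NMF) looks for $W\in\mathbb R_+^{F\times K}$ and $H\in\mathbb R_+^{K\times N}$ with $WH$ close to $V$. Leplat, Nesterov, Gillis and Glineur [1] introduced the over-approximation formulation

$$
\varphi_K=\min\Big\{\Phi(W,H):=\sum_{f,n}(WH)_{fn}\ \Big|\ W,H\ge0,\ WH\ge V\Big\}. \tag{1}
$$

Its minimizers are exact factorizations whenever these exist. In the squares of the entries of $W$ and $H$, the feasible set is convex and the objective is concave. The algorithm of [1] repeatedly minimizes the linearized objective in these variables.

In the experiments of [1], many runs do not find an exact factorization although one exists. This paper determines how bad the outcome of such a run can be.

### 1.1. Computational complexity and known guarantees

Exact NMF is NP-hard [2]. NMF in the Frobenius norm is NP-hard already for $K=2$ [3], and under-approximation ($WH\le V$) already for $K=1$ [4]. In contrast, (1) is equivalent to a convex program for $K=1$ [1].

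Global guarantees for NMF usually need assumptions, such as separability [5] or a generative model with a warm start [6]. Others use enumeration at a cost that grows at least exponentially with $K$ [5]. The stationary points are well understood for some rank-one models [7, 8].

For arbitrary data and arbitrary $K$, the results on local methods concern stationarity of first order [1, 9, 10] or second order [11]. In particular, [1] proves that the smallest Frank–Wolfe gap after $i$ iterations is $\mathcal O(1/i)$. These results do not compare the value reached with the global optimum. We know of no such comparison for (1) when $K\ge2$.

### 1.2. Contribution and outline of the paper

In Section 2, we prove that every stationary point of (1) satisfies

$$
\Phi\le\varphi_1\le\min(K,\operatorname{rank}V)\,\varphi_K .
$$

The proof uses an explicit feasible descent curve.

Section 3 recalls the algorithm of [1], and Section 4 gives three results on its objective values, valid from every positive initial point.

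- The logarithm of $\Phi/(K\varphi_1)$, while positive, is at least halved by each iteration (Theorem 4.1).
- The limit value is at most $(\frac14+o(1))K^2\varphi_K$ (Theorem 4.2).
- If the ratios between the $K$ factors are bounded by any fixed constant, the limit value is at most $\varphi_1\le K\varphi_K$ (Theorem 4.3).

In Section 5, we show that both $K$ and $K^2/4$ are sharp.

**Remark 1** (Meaning of the guarantees). The ratios refer to the objective of (1), which equals $\|V\|_1+\|WH-V\|_1$, where $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. The value $\varphi_1$ can of course be obtained by solving the rank-one problem. The point of our bounds is that they cover all stationary points and all initializations, including the random ones used to search for exact factorizations.

## 2. The over-approximation formulation

We assume throughout that $V$ has no zero row or column. For a feasible pair $(W,H)$ with value $\Phi$, write

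$$
a_k=\sum_fW_{fk},\quad b_k=\sum_nH_{kn},\quad p_f=\frac1\Phi\sum_kW_{fk}b_k,\quad q_n=\frac1\Phi\sum_ka_kH_{kn}.
$$

Then $\Phi=\sum_ka_kb_k$, and $p,q$ are the marginals of $WH/\Phi$. They are positive probability vectors.

We can rescale each column of $W$ against the corresponding row of $H$, setting both to zero if one vanishes, so that $a_k=b_k$ for all $k$. We call such a pair *balanced*. Balanced sublevel sets are compact, so the minimum in (1) is attained.

### 2.1. Rank-one over-approximations

Fix an optimal solution $(u,v)$ for $K=1$. Thus $u,v>0$, $uv^\top\ge V$ and $\|u\|_1\|v\|_1=\varphi_1$. The following elementary bounds turn comparisons with $\varphi_1$ into approximation ratios.

**Lemma 2.1.** *We have $\varphi_1\le K\varphi_K$ and $\varphi_1\le\operatorname{rank}(V)\|V\|_1\le\operatorname{rank}(V)\varphi_K$.*

*Proof.* Take a balanced optimal pair. The sum of the columns of $W$ times the sum of the rows of $H$ dominates $WH$. Its entries add up to $(\sum_ka_k)^2\le K\sum_ka_k^2=K\varphi_K$.

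Next, let $r_f$ and $c_n$ be the row and column sums of $V$. The matrix $(V_{fn}/\sqrt{r_fc_n})$ has spectral norm at most one, by Cauchy–Schwarz. Its singular value decomposition gives $V_{fn}=\sqrt{r_fc_n}\langle x_f,y_n\rangle$ with

$$
\sum_f\|x_f\|_2^2=\sum_n\|y_n\|_2^2\le\operatorname{rank}V .
$$

The rank-one matrix with entries $\sqrt{r_fc_n}\|x_f\|_2\|y_n\|_2$ dominates $V$. By Cauchy–Schwarz, its sum is at most $\operatorname{rank}(V)\|V\|_1$. ∎

### 2.2. Stationary points

A feasible pair is *stationary* if $\Phi$ has a nonnegative derivative along every differentiable feasible curve starting from it. Local minimizers and KKT points of (1) are stationary.

The next lemma is our main tool. It mixes $WH$ with the product of its own marginals, which needs no additional factor, and then rescales rows and columns.

**Lemma 2.2.** *Let $(W,H)$ be feasible with value $\Phi$. For $0\le t\le\frac12$, define*

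$$
W(t)_{fk}=\big((1-t)W_{fk}+t\,a_kp_f\big)\Big(\frac{u_f}{\Phi p_f}\Big)^t,\qquad H(t)_{kn}=H_{kn}\Big(\frac{v_n}{q_n}\Big)^t. \tag{2}
$$

*Then $(W(t),H(t))$ is feasible, and its value is at most $\Phi^{1-t}\varphi_1^t$.*

*Proof.* Put $X=WH$ and $Y=\Phi\,pq^\top$. Since $\sum_ka_kH_{kn}=\Phi q_n$, the weighted arithmetic–geometric mean inequality gives

$$
(W(t)H(t))_{fn}=\big((1-t)X_{fn}+tY_{fn}\big)\Big(\frac{u_fv_n}{Y_{fn}}\Big)^t\ge X_{fn}^{1-t}(u_fv_n)^t\ge V_{fn}.
$$

The matrix $((1-t)X+tY)/\Phi$ is a probability distribution with marginals $p$ and $q$. Apply Cauchy–Schwarz under this distribution, and then Jensen's inequality with the exponent $2t\le1$:

$$
\Phi(W(t),H(t))\le\Phi\Big[\sum_fp_f\Big(\frac{u_f}{\Phi p_f}\Big)^{2t}\Big]^{1/2}\Big[\sum_nq_n\Big(\frac{v_n}{q_n}\Big)^{2t}\Big]^{1/2}\le\Phi\Big(\frac{\|u\|_1\|v\|_1}{\Phi}\Big)^t. \qquad∎
$$

**Theorem 2.3.** *Every stationary point of (1) satisfies*

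$$
\Phi\le\varphi_1\le\min(K,\operatorname{rank}V)\,\varphi_K .
$$

*In particular, if $V$ has rank one, then every stationary point is an exact factorization, for every $K$.*

*Proof.* The curve (2) is smooth and starts at $(W,H)$. By Lemma 2.2, the derivative of the objective at $t=0$ is at most $\Phi\log(\varphi_1/\Phi)$. Stationarity forces $\Phi\le\varphi_1$. The rest follows from Lemma 2.1. ∎

**Remark 2** (Other formulations). Theorem 2.3 fails for the under-approximation model of [1], which maximizes $\Phi$ subject to $WH\le V$. Take $V=\operatorname{diag}(1,\eta)$ with $\eta$ small, and let every column of $W$ and row of $H$ equal $(0,\sqrt{\eta/K})$. At nearby feasible points, the zeros of $V$ force $W_{1k}=H_{k1}=0$ for all $k$. This is therefore a local maximum of value $\eta$, while the optimum is at least $1$. The same point is stationary for the Frobenius model with error $1$, while rank one achieves error $\eta$.

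## 3. The successive linearization algorithm

Consider $\Phi$ as a function of the squared entries. Its linearization at a positive pair $(W,H)$, evaluated at $(W',H')$, is

$$
L_{W,H}(W',H')=\frac12\sum_kb_k\sum_f\frac{W_{fk}'^2}{W_{fk}}+\frac12\sum_ka_k\sum_n\frac{H_{kn}'^2}{H_{kn}}. \tag{3}
$$

The second-order cone algorithm of [1] reads as follows.

> **Algorithm 1** (from [1]). Choose $W^{(0)},H^{(0)}>0$. For $i=0,1,\dots$, let $(W^{(i+1)},H^{(i+1)})$ be any minimizer of $L_{W^{(i)},H^{(i)}}$ over the feasible set of (1).

When an entry becomes zero, its coefficient in (3) is no longer finite. As in the sparsity pattern integration of [1, Appendix B], the entry is then fixed to zero and its term is omitted. We call $(W',H')$ *admissible* for $(W,H)$ if it is feasible and vanishes wherever $(W,H)$ does. Subproblems are solved exactly. Their objectives are coercive in the remaining variables, so no normalization is needed.

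Multiplying both $W^{(0)}$ and $H^{(0)}$ by a constant leaves (3) unchanged. We may therefore assume that the initial point is feasible.

Write $\Phi^{(i)}$ for the value of the $i$th iterate. By Cauchy–Schwarz,

$$
L_{W,H}(W',H')\ge\frac12\sum_k\Big(\frac{b_k}{a_k}a_k'^2+\frac{a_k}{b_k}b_k'^2\Big)\ge\Phi(W',H'),
$$

with equality at $(W',H')=(W,H)$. Hence $\Phi^{(i)}$ decreases to a limit $\Phi^{(\infty)}$, and

$$
\Phi^{(i+1)}\le L_{W^{(i)},H^{(i)}}(W',H')\quad\text{for every admissible }(W',H'). \tag{4}
$$

## 4. Convergence results

### 4.1. A global rate

**Theorem 4.1.** *The iterates of Algorithm 1 satisfy*

$$
\Phi^{(i)}\le K\varphi_1\Big(\frac{\Phi^{(0)}}{K\varphi_1}\Big)^{2^{-i}}.
$$

*In particular, $\Phi^{(\infty)}\le K\varphi_1\le K^2\varphi_K$.*

*Proof.* Let $(W,H)$ be the $i$th iterate. For constants $c_k>0$, set

$$
W'_{fk}=c_k\sqrt{W_{fk}u_f},\qquad H'_{kn}=c_k^{-1}\sqrt{H_{kn}v_n}.
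$$

This pair is admissible, because

$$
(W'H')_{fn}=\sqrt{u_fv_n}\sum_k\sqrt{W_{fk}H_{kn}}\ge\sqrt{u_fv_n(WH)_{fn}}\ge V_{fn}.
$$

The $k$th factor contributes at most $\frac12(c_k^2b_k\|u\|_1+c_k^{-2}a_k\|v\|_1)$ to (3). For the best $c_k$, this equals $\sqrt{a_kb_k\varphi_1}$. By (4),

$$
\Phi^{(i+1)}\le\sum_k\sqrt{a_kb_k\varphi_1}\le\sqrt{K\varphi_1\Phi^{(i)}},
$$

and the claim follows by induction. ∎

The number of iterations needed to reach $(1+\epsilon)K\varphi_1$ is thus logarithmic in $1/\epsilon$ and doubly logarithmic in the initial ratio. For $K=1$, the values converge linearly to the global optimum.

### 4.2. The limit value

We now determine the leading constant. Roughly speaking, either a row and a column share many factors, which makes their product large, or they use nearly disjoint fractions $s$ and $s'$ of the factors. In the second case, $ss'$ is at most about $\frac14$.

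**Theorem 4.2.** *Let $K\ge e^6$ and $\xi=K^{-1/6}$. Every run of Algorithm 1 satisfies*

$$
\Phi^{(\infty)}\le(1+15\xi)^2\,\xi^{-2\xi}\,\frac K4\,\varphi_1\le\Big(\frac14+o(1)\Big)K^2\varphi_K ,
$$

*where $o(1)$ depends only on $K$.*

*Proof.* **Step 1: a fixed point.** Balancing an iterate changes neither its value nor the optimal value of its subproblem. Let $(W,H)$ be an accumulation point of the balanced iterates. It is feasible and balanced, with value $\Phi=\Phi^{(\infty)}$.

A pair $(W',H')$ that is admissible for $(W,H)$ is also admissible for all late members of the converging subsequence. Passing to the limit in (4) gives $\Phi\le L_{W,H}(W',H')$. So $(W,H)$ solves its own subproblem.

Write the optimality conditions in the positive entries of $(W,H)$, keeping only the constraints with $V_{fn}>0$. The Mangasarian–Fromovitz condition holds, since scaling up $W$ increases all these entries of $WH$ at a positive rate. We obtain $\Lambda\ge0$, supported where $WH=V$, such that

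$$
\sum_n\Lambda_{fn}H_{kn}=b_k\ \text{ if }W_{fk}>0,\qquad\sum_f\Lambda_{fn}W_{fk}=a_k\ \text{ if }H_{kn}>0. \tag{5}
$$

**Step 2: a probability distribution.** Define

$$
\omega_k=\frac{a_k}{\sqrt{K\Phi}},\quad x_{fk}=\sqrt{\frac K\Phi}\,\frac{W_{fk}}{p_f},\quad y_{kn}=\sqrt{\frac K\Phi}\,\frac{H_{kn}}{q_n},\quad R_{fn}=\sum_kx_{fk}y_{kn}.
$$

Then $\sum_k\omega_k^2=1/K$, and so $\sum_k\omega_k\le1$.

Draw $(f,n,k)$ with probability $\Lambda_{fn}W_{fk}H_{kn}/\Phi$. By (5), this is a probability distribution in which $f$ has law $p$, $n$ has law $q$, and

$$
\mathbb P(k\mid f)=\omega_kx_{fk},\qquad\mathbb P(k\mid n)=\omega_ky_{kn}.
$$

On its support, $R_{fn}=KV_{fn}/(\Phi p_fq_n)\le Ku_fv_n/(\Phi p_fq_n)$. Jensen's inequality gives $\mathbb E\log(u_f/p_f)\le\log\|u\|_1$, and similarly for $v$. Therefore

$$
\log\frac{\Phi}{K\varphi_1}\le\mathbb E\log\frac1{R_{fn}}. \tag{6}
$$

**Step 3: a pointwise bound.** Let $S_f=\{k:x_{fk}\ge\xi\}$ and $S'_n=\{k:y_{kn}\ge\xi\}$, and let $s_f,s'_n\le1$ be their total $\omega$-weights. Set $\theta_{fn}=\frac14$ if $s_f+s'_n>1+\xi$, and $\theta_{fn}=1$ otherwise.

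If $\theta_{fn}=\frac14$, then

$$
\xi<\sum_{k\in S_f\cap S'_n}\omega_k\le\sqrt{|S_f\cap S'_n|/K},
$$

so $R_{fn}\ge\xi^2|S_f\cap S_n'|\ge\xi^4K=\xi^{-2}$.

Define $\psi(x)=1/x$ for $0<x<1/(2\xi)$, and $\psi(x)=4/x$ for $x\ge1/(2\xi)$. We claim that almost surely

$$
1/R_{fn}\le\theta_{fn}\,\psi(x_{fk})\,\psi(y_{kn}). \tag{7}
$$

If $\theta_{fn}=1$, or if one of $x_{fk},y_{kn}$ is at least $1/(2\xi)$, this follows from $R_{fn}\ge x_{fk}y_{kn}$. In the remaining case, the right side is at least $\xi^2\ge1/R_{fn}$.

**Step 4: averaging.** Condition on $f$. Since $\xi\le1/e$, the indices outside $S_f$ contribute

$$
\sum_{k\notin S_f}\omega_kx_{fk}\log(1/x_{fk})\le\xi\log(1/\xi)
$$

to $\mathbb E[\log\psi(x_{fk})\mid f]$.

Now replace $\psi(x_{fk})$ by $1$ on those indices. Since $\sum_k\omega_kx_{fk}=1$, the indices with $x_{fk}\ge1/(2\xi)$ have $\omega$-weight at most $2\xi$. The modified variable therefore has conditional mean at most $\xi+s_f+3\cdot2\xi$. By Jensen's inequality,

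$$
\mathbb E[\log\psi(x_{fk})\mid f]\le\log(s_f+7\xi)+\xi\log(1/\xi).
$$

The same bound holds for columns. For both values of $\theta_{fn}$, we have

$$
\theta_{fn}(s_f+7\xi)(s'_n+7\xi)\le\tfrac14(1+15\xi)^2 .
$$

Combining these estimates with (6) and (7) proves the first inequality. The second follows from Lemma 2.1. ∎

### 4.3. Ratio constraints and the factor $K$

Theorem 4.2 is weaker than Theorem 2.3 because the curve (2) makes zero entries of $W$ positive, which Algorithm 1 cannot do. Such locking of zeros is well known for multiplicative updates, where it is avoided by modifying the updates or bounding the entries below [9, 10]. We use a scale-free version of the second remedy.

Fix $0<\delta\le1$, and add to every subproblem the constraints

$$
W_{fk}\ge\delta W_{fl},\qquad H_{kn}\ge\delta H_{ln}\qquad\text{for all }f,n,k,l. \tag{8}
$$

They are linear in the squared entries, so the subproblems remain second-order cone programs. They also make every feasible pair positive.

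**Theorem 4.3.** *Run Algorithm 1 with the constraints (8), from a feasible point satisfying them. Then*

$$
\log\frac{\Phi^{(i)}}{\varphi_1}\le\frac{6\log(\Phi^{(0)}/\varphi_1)+2i/\delta^2}{(i+2)(i+3)}.
$$

*Hence $\Phi^{(\infty)}\le\varphi_1\le\min(K,\operatorname{rank}V)\varphi_K$ for every $\delta>0$, where $\varphi_K$ is the optimum of (1) without (8).*

*Proof.* Let $(W,H)$ be the current iterate, with value $\Phi$. Summing (8) over $f$ gives $a_k\ge\delta a_l$, so the curve (2) satisfies (8).

The number $p_f$ is a convex combination of the numbers $W_{fl}/a_l$, with weights $a_lb_l/\Phi$. Thus $p_f\le\delta^{-2}W_{fk}/a_k$ for every $k$, and

$$
\sum_kb_k\frac{((1-t)W_{fk}+ta_kp_f)^2}{W_{fk}}=(1-t^2)\Phi p_f+t^2p_f^2\sum_k\frac{a_k^2b_k}{W_{fk}}\le\Big(1+\frac{t^2}{\delta^2}\Big)\Phi p_f .
$$

Write $L_{W,H}(W(t),H(t))=\frac12(L_1+L_2)$, according to the two sums in (3). Jensen's inequality, as in Lemma 2.2, gives

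$$
L_1\le\Phi\Big(1+\frac{t^2}{\delta^2}\Big)\Big(\frac{\|u\|_1}\Phi\Big)^{2t},\qquad L_2\le\Phi\,\|v\|_1^{2t}.
$$

For $c>0$, the pair $(cW(t),H(t)/c)$ is also feasible and satisfies (8). With the best $c$, its linearized value is $\sqrt{L_1L_2}$. So $e_i=\log(\Phi^{(i)}/\varphi_1)$ obeys

$$
e_{i+1}\le(1-t)e_i+\frac{t^2}{2\delta^2}\qquad(0\le t\le\tfrac12).
$$

This is the recursion familiar from the Frank–Wolfe method for convex objectives [12]. Taking $t=2/(i+4)$ gives

$$
(i+3)(i+4)e_{i+1}\le(i+2)(i+3)e_i+2/\delta^2 ,
$$

and summing proves the theorem. ∎

**Remark 3** (Cost of the constraints). The constraints (8) raise the optimal value by a factor of at most $(1+K\delta)^2$. Indeed, take a balanced optimal pair, replace $W_{fk}$ by $\max(W_{fk},\delta\max_lW_{fl})$, and do the same for $H$. Each $a_k$ and $b_k$ grows by at most $\delta\sum_la_l$, which gives the bound. The constraints can also be dropped after a first phase. Monotonicity preserves the value reached, and factorizations with zeros become available again.

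## 5. Worst-case examples

### 5.1. Local minima

**Proposition 5.1.** *The factor $K$ in Theorem 2.3 cannot be improved, even for local minima.*

*Proof.* Let $V$ be diagonal, with $K$ entries equal to $1$ followed by $K-1$ entries equal to $\eta<1$. Take $H=W^\top$. The first column of $W$ is the indicator of the first $K$ indices. Each other column equals $\sqrt\eta$ at its own one of the remaining indices, and zero elsewhere.

This pair has value $\Phi=K^2+(K-1)\eta$. Giving each unit entry its own factor, and attaching all small entries to one of them, shows that

$$
\varphi_K\le K-1+(1+(K-1)\sqrt\eta)^2 .
$$

So the ratio tends to $K$ as $\eta\to0$.

To check local minimality, let $(W',H')$ be a nearby feasible pair and put $d_{fk}=\sqrt{W'_{fk}H'_{kf}}$. Let $k(f)$ be the unique index with $W_{fk}>0$, and let $\Delta=\sum_f\sum_{k\ne k(f)}d_{fk}$. Feasibility gives $d_{f,k(f)}\ge\sqrt{V_{ff}}-\mathcal O(\Delta^2)$. Since all $a_k\ge\sqrt\eta$,

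$$
\Phi(W',H')\ge\sum_k\Big(\sum_fd_{fk}\Big)^2\ge\Phi+2\sum_ka_k\Big(\sum_fd_{fk}-a_k\Big)\ge\Phi+2\sqrt\eta\,\Delta-\mathcal O(\Delta^2).
$$

This is at least $\Phi$ for small $\Delta$. ∎

### 5.2. Runs of Algorithm 1

**Theorem 5.2.** *For every $K\ge5$, there are a matrix $V$ with an exact NMF of size $K$, and a nonempty open set of initial points with entries in $(0,1)$, such that every run of Algorithm 1 from this set satisfies*

$$
\Phi^{(\infty)}>\frac{(K-2)(K-3)}4\,\varphi_K .
$$

The first iteration will confine each main row and column of the construction to a bare majority of the factors. Two such majorities can meet in a single factor, which forces almost every factor to be large.

*Proof.* **The matrix.** Let $\ell=2s-1$ be the largest odd integer at most $K-4$, and put $m=K-2$ and $M=\binom\ell s$. Name the factors $1,\dots,\ell,\alpha,\alpha',\beta,\beta'$, with at most one left over.

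Enumerate the pairs consisting of a group in $\{1,\dots,m\}$ and an $s$-element subset of $\{1,\dots,\ell\}$ as $(g_j,S_j)$, for $0\le j<J=mM$. For each $j$, create:

- a *main row* $j$, with list $A_j=S_j\cup\{\alpha,\alpha'\}$, and an *auxiliary column* $(j,k)$ for each $k\in A_j$;
- a *main column* $j$, with list $B_j=S_j\cup\{\beta,\beta'\}$, and an *auxiliary row* $(j,k)$ for each $k\in B_j$.

Listing the main indices first, define

$$
V=\begin{pmatrix}G&\eta\mathbf 1\\ \eta\mathbf 1&0\end{pmatrix},\qquad G_{jj'}=\begin{cases}1&\text{if }g_j=g_{j'},\\0&\text{otherwise,}\end{cases}
$$

where $\mathbf 1$ denotes an all-ones block and $\eta>0$ is small. This is a sum of $m+2=K$ nonnegative rank-one matrices. Hence $\varphi_K=\|V\|_1$, which tends to $mM^2$ as $\eta\to0$.

**The initial points.** Let $\epsilon>0$ be small in terms of $K$ and $\eta$. Below, the constants implicit in $\mathcal O$, $\gtrsim$ and $\asymp$ depend only on $K$ and $\eta$.

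For main row $j$ and its auxiliary columns $n=(j,k)$, define the reference values

$$
\bar W_{jl}=\begin{cases}\epsilon^{4j}&l=\alpha,\\ \epsilon^{4(J-1-j)}&l=\alpha',\\1&\text{otherwise,}\end{cases}\qquad\bar H_{ln}=\frac{\epsilon^{4J}\gamma_{ln}}{\bar W_{jl}},\qquad\gamma_{ln}=\begin{cases}1&l=k,\\ \epsilon&l\in A_j\setminus\{k\},\\ \epsilon^2&l\notin A_j.\end{cases}
$$

Define the values for main columns and auxiliary rows symmetrically, using $\beta,\beta'$ and $B_j$. All reference values lie in $(0,1]$.

Let $(W,H)$ be any initial point whose entries lie strictly between one half of their reference values and those values. Every factor has a reference value equal to $1$ on each side, so $a_l\asymp b_l\asymp1$.

**A relaxation of the first subproblem.** Keep only the constraints between a main row or column and its own auxiliary indices. The subproblem then splits into independent problems, one for each main row and each main column.

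Consider main row $j$. For its auxiliary columns $n$, put

$$
z_l=\frac{b_lW_{jl}'^2}{W_{jl}},\qquad c_{ln}=\frac{W_{jl}H_{ln}}{a_lb_l}\asymp\epsilon^{4J}\gamma_{ln},\qquad\sigma_n=\sum_lc_{ln}z_l .
$$

For fixed $W'$, the minimum of $\sum_la_lH_{ln}'^2/H_{ln}$ subject to $\sum_lW'_{jl}H'_{ln}\ge\eta$ is $\eta^2/\sigma_n$, by Cauchy–Schwarz. The unique minimizer satisfies

$$
W'_{jl}H'_{ln}=\eta\,c_{ln}z_l/\sigma_n. \tag{9}
$$

It remains to minimize $\sum_lz_l+\eta^2\sum_n1/\sigma_n$ over $z\ge0$.

The choice $z_l=\epsilon^{-2J}$ has value $\mathcal O(\epsilon^{-2J})$. Every minimizer therefore has $z_l=\mathcal O(\epsilon^{-2J})$ and $\sigma_n\asymp\epsilon^{2J}$. For $n=(j,k)$, the indices $l\ne k$ contribute only $\mathcal O(\epsilon^{2J+1})$ to $\sigma_n$. Hence $z_k\asymp\epsilon^{-2J}$ for every $k\in A_j$.

If $l\notin A_j$, then $c_{ln}<c_{\alpha n}$ for all auxiliary columns $n$ of row $j$. Moving a positive $z_l$ to $z_\alpha$ would strictly improve the value, so $z_l=0$. We conclude that

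$$
W'_{jl}\asymp\epsilon^{-J}\sqrt{\bar W_{jl}}\quad(l\in A_j),\qquad W'_{jl}=0\quad(l\notin A_j). \tag{10}
$$

The symmetric statements hold for main columns.

**The relaxation is exact.** We check the omitted constraints at any minimizer of the relaxation.

Two sets $S_j$ and $S_{j'}$ always intersect. By (10), the product of a main row and a main column is therefore $\gtrsim\epsilon^{-2J}$, which exceeds $1$.

Next, let $n$ be an auxiliary column of row $j'$, and let $j\ne j'$. Take $l=\alpha$ if $j<j'$, and $l=\alpha'$ otherwise. By (9), $W'_{j'l}H'_{ln}\gtrsim\epsilon$. By (10), $W'_{jl}/W'_{j'l}\gtrsim\epsilon^{-2}$. So $W'_{jl}H'_{ln}\gtrsim\epsilon^{-1}$, which exceeds $\eta$. Auxiliary rows are handled symmetrically, and the last block of $V$ is zero.

Thus the relaxation and the first subproblem have the same minimizers. In the first iterate, and hence in all later ones, main row $j$ is supported on $A_j$ and main column $j$ is supported on $B_j$.

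**The cost of this zero pattern.** Let $(W,H)$ now be any feasible pair with these supports, and fix $k\in\{1,\dots,\ell\}$. There are $mMs/\ell$ indices $j$ with $k\in S_j$. Match each of them with the index $j'$ in the same group for which

$$
S_{j'}=(\{1,\dots,\ell\}\setminus S_j)\cup\{k\}.
$$

This matching is injective, $V_{jj'}=1$, and $A_j\cap B_{j'}=\{k\}$. So $W_{jk}H_{kj'}\ge1$, and Cauchy–Schwarz gives $a_kb_k\ge(mMs/\ell)^2$. Summing over $k$ yields

$$
\Phi(W,H)\ge mM^2\cdot\frac{ms^2}\ell,\qquad\frac{ms^2}\ell>\frac{m(\ell+2)}4\ge\frac{(K-2)(K-3)}4 .
$$

The theorem follows for sufficiently small $\eta$. ∎

**Corollary 5.3.** *The supremum of $\Phi^{(\infty)}/\varphi_K$ over all matrices and all runs of Algorithm 1 is $(\frac14+o(1))K^2$. Moreover, let $K\ge9$, let $V$ be as in Theorem 5.2, and draw the initial entries independently and uniformly from $(0,1)$. With positive probability, no accumulation point of the iterates is stationary for (1).*

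*Proof.* The first claim combines Theorems 4.2 and 5.2. For $K\ge9$, we have $(K-2)(K-3)/4>K$, so the second follows from Theorem 2.3. ∎

This is consistent with the general Frank–Wolfe theorem of [1], which assumes an objective that is continuously differentiable on the feasible set. In the squared variables, that assumption fails at zero entries. Corollary 5.3 shows that the failure can affect the outcome, and the constraints (8) remove it.

## 6. Conclusion

The over-approximation formulation of NMF has no stationary point above the optimal rank-one value. As a result, its local minima are within the sharp factor $K$ of the optimum. Successive linearization has the larger worst-case ratio $(\frac14+o(1))K^2$, because a single step can fix a poor zero pattern. Any positive bound on the ratios between factors brings the guarantee back to $K$.

The matrices in Theorem 5.2 are exponentially large in $K$, the bad initial points form a small set, and the subproblems are solved exactly. The theorem therefore does not describe typical runs in floating-point arithmetic.

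Questions that remain open include:

- whether Frank–Wolfe steps shorter than one, which keep all entries positive, achieve the factor $K$ without the constraints (8);
- whether the rate in Theorem 4.3 can be made logarithmic in $1/\delta$;
- what the worst expected ratio of Algorithm 1 is under uniform random initialization.
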